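\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\Cx}{\mathcal C}
\newcommand{\price}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\xl}{x_{\mathrm{LLM},t}}
\newcommand{\xc}{x_{\mathcal{CGP},t}}
\DeclareMathOperator{\tr}{tr}

\title{Audited LLM-in-the-Loop Bayesian Optimization:\\
No Harm in Either Direction, and What It Costs on Each Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization (BO) increasingly draws on suggestions from Large Language Models (LLMs) whose quality is unknown. The \texttt{LLINBO} framework of Chang et al.\ guarantees cumulative regret $\tilde{\mathcal O}(\gamma_T\sqrt T)$ for every LLM agent. That rate is suboptimal, and it does not improve when the agent is good. We strengthen the guarantee with audited versions of the three \texttt{LLINBO} mechanisms. For common kernels, their regret is $\tilde{\mathcal O}(\sqrt{T\gamma_T})$ against every adaptive agent. It is simultaneously controlled by the regret of the suggestions themselves, plus an audit price given by a convex program that depends on the objective. We then prove a finite-time local lower bound for general kernels: every no-harm method must pay the value of this program, even with a perfect agent. For H\"older kernels with an unknown constant mean, the two bounds differ by one logarithm and a constant rescaling of the prior. For Mat\'ern-$\nu$ kernels and objectives with polynomial growth, they agree up to constants. In particular, for a quadratic peak in dimension $D$ and $\nu\ge2$, the optimal price of keeping the minimax rate is $\tilde\Theta(T^{\nu/(2\nu+D)})$, polynomially below the $\sqrt T$ regret required without advice.
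\end{abstract}

\section{Introduction}

BO optimizes an expensive black-box function by choosing designs one at a time with the help of a statistical surrogate, usually a Gaussian process ($\mathcal{GP}$). An LLM can propose good designs from a description of the problem, long before the surrogate is informative. It can also be persistently wrong. A method that consults an LLM therefore needs a \emph{no-harm} guarantee, that is, a regret bound that holds whatever the LLM suggests.

Chang, Azvar, Okwudire and Al Kontar \cite{llinbo} give such a guarantee for three mechanisms, \texttt{LLINBO-Transient}, \texttt{LLINBO-Justify} and \texttt{LLINBO-Constrained}. Their Theorem~1 bounds the cumulative regret of each by $\tilde{\mathcal O}(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain.

\textbf{Main considerations and contributions.} This bound exceeds the best rate without advice by a factor of about $\sqrt{\gamma_T}$. For the Mat\'ern-$5/2$ kernel it is vacuous from dimension five onward. Improving the rate alone would say little, since one could run an optimal kernel bandit algorithm and ignore the LLM. The more substantial question is how much of a good LLM's advantage can survive an optimal worst-case guarantee. We answer it instance by instance.
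\begin{itemize}
\item \emph{A two-sided guarantee} (Theorem~\ref{thm:upper}, Corollary~\ref{cor:worst}). For any tolerance $\eps$, our version of \texttt{Justify} satisfies
\[
R_T\le\sum_t\min\{f(x^*)-f(\xl),\,\eps\}+\price(f,\eps),
\]
where the price $\price(f,\eps)$ depends on neither the agent nor $T$. Our version of \texttt{Transient} competes with the run the agent would have produced alone. With a suitable $\eps$, all three variants have worst-case regret $\tilde{\mathcal O}(\sqrt{T\gamma_T})$ for common kernels, and never a larger order than in \cite{llinbo}.
\item \emph{A local lower bound} (Theorem~\ref{thm:lower}). The program that defines the price also lower bounds the regret of every no-harm method near $f$, even when the agent always suggests the maximizer.
\item \emph{Sharp rates for Mat\'ern kernels} (Theorem~\ref{thm:matern}). Under polynomial growth we determine the optimal price up to constants, for all small tolerances down to the minimax one.
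\end{itemize}
These results concern new mechanisms. We do not claim them for the original UCB-based ones.

\section{Related Works}

\textbf{LLM-based and collaborative BO.} Guarantees against misleading human input appear in \cite{pibo,cobol}. The analysis in \cite{llinbo} builds on GP-UCB \cite{srinivas,chowdhury}. Among later LLM-based methods, LGBO \cite{lgbo} reduces the RKHS radius in a GP-UCB bound when a fixed piece of guidance is aligned with the objective. LABO \cite{labo} treats the LLM as a low-fidelity evaluator, and HarBO \cite{harbo} extends the GP-UCB bound to miscalibrated beliefs. We place no model on the agent and compare directly with its suggestions.

\textbf{Kernel bandits.} Without advice, regret $\tilde{\mathcal O}(\sqrt{T\gamma_T})$ is known \cite{valko,camilleri,li}. Ma and Scarlett \cite{ma} prove a minimax lower bound $\Omega(\sqrt{T\gamma_T/\ln T})$ for every non-constant continuous kernel on a compact Euclidean domain. Like ours, their hard functions come from an optimal design. The closest lower bound to ours is that of Shekhar and Javidi \cite{shekhar}. For Mat\'ern kernels, they show that a worst-case guarantee forces exploration on each instance, measured by packing numbers of near-optimal annuli. Their upper bound uses a different complexity that is larger in general. The bump argument in Appendix~\ref{app:matern} follows theirs. Theorem~\ref{thm:lower} needs no localized functions. For local minimax formulations of noisy optimization, see \cite{wang}.

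\textbf{Hints and certificates.} The worst-case trade-off between regret to a favored action and regret to the optimum is known for finitely many arms \cite{lattimore} and for linear bandits with an initial hint \cite{cutkosky}. Our suggestions change adaptively, and our trade-off depends on the instance. The instance-dependent cost of certifying an optimum is studied for noiseless Lipschitz functions in \cite{bachoc}.

\textbf{Experimental design.} Our convex program is a regularized relative of the Graves--Lai program \cite{graves}. The audit takes its gap-weighted design and halving scheme from RegretMED \cite{regretmed}. Robust inverse-propensity estimation in an RKHS is due to \cite{camilleri}. Our main technical addition is a spectrally truncated dual solution (Lemma~\ref{lem:witness}). It compares designs across scales in the upper bound, and it produces the hard instance in the lower bound.

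\section{Audited LLM-in-the-Loop BO}

\subsection{Preliminaries}

In round $t\in[T]$, the learner evaluates $x_t\in\X$ and observes $y_t=f(x_t)+\xi_t$. Fix a maximizer $x^*$ of $f$, and write
\[
\Delta_f(x)=f(x^*)-f(x),\qquad R_T=\sum_{t=1}^T\Delta_f(x_t).
\]
We drop the subscript $f$ when it is clear. The kernel $k$ has reproducing kernel Hilbert space (RKHS) $\Hk$, with norm $\|\cdot\|$ and feature map $\phi(x)=k(x,\cdot)$. Let
\[
\gamma_n=\max_{x_1,\dots,x_n}\tfrac12\ln\det\big(I+[k(x_i,x_j)]_{i,j}\big).
\]
A set is \emph{$r$-separated} if its points are more than $r$ apart in the distance $\|\phi(x)-\phi(x')\|$. Let $N(r)$ be the largest size of such a set.

A \emph{design measure} $\tau$ is a finitely supported nonnegative measure on $\X$. Given an anchor $a\in\X$ and a prior scale $b>0$, put $v_x=\phi(x)-\phi(a)$ and
\[
A=b^{-2}I+\int v_y\otimes v_y\,d\tau(y),\qquad
\sigma^2_{\tau,a,b}(x)=\langle v_x,A^{-1}v_x\rangle .
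\]
This is the posterior variance of $f(x)-f(a)$ under the prior $\mathcal{GP}(0,b^2k)$, after $\tau(y)$ unit-noise comparisons of each $y$ with $a$. By Cauchy--Schwarz,
\begin{equation}\label{eq:var}
\sigma_{\tau,a,b}(x)=\sup_{h\ne0}\frac{|h(x)-h(a)|}{\sqrt{Q(h)}},\qquad
Q(h)=\langle h,Ah\rangle=\frac{\|h\|^2}{b^2}+\int(h-h(a))^2d\tau .
\end{equation}

\subsection{The Audit Framework}\label{sec:audit}

\textbf{Admissible agent.} As in \cite{llinbo}, the agent $\mathcal A$ may base its suggestion $\xl$ on anything available before $y_t$ is observed. It may be randomized or adversarial.

The learner keeps a resolution $\eta$, an incumbent $a$, and a gap estimate $g:\X\to[0,\infty)$ with $g(a)=0$. We call this state \emph{valid} if
\begin{equation}\label{eq:valid}
|g(x)-\Delta(x)|\le\tfrac12(\Delta(x)+\eta)\qquad\text{for all }x\in\X .
\end{equation}
For a valid state, the score $U=2g+\eta$ satisfies
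\begin{equation}\label{eq:score}
\Delta(x)\le U(x)\le3\Delta(x)+2\eta,\qquad\Delta(a)\le\eta .
\end{equation}
The first inequality lets us block bad suggestions, and the second protects good ones. Both hold on all of $\X$, so an adaptive agent cannot exploit them. Algorithm~\ref{alg} refines the state only when the current tolerance requires it.

\begin{algorithm}[h]
\caption{Audited LLM-in-the-Loop BO}\label{alg}
\textbf{Input:} $T$, $k$, $B$, $R$, $\delta$, agent $\mathcal A$, tolerances $\eps_1\ge\dots\ge\eps_T>0$.
\begin{algorithmic}[1]
\State Set $j=0$, $\eta=2B$, $g\equiv0$, and choose any $a\in\X$
\While{the index $t$ of the next evaluation is at most $T$}
\If{$6\eta>\eps_t$}
\State Run audit phase $j$ to update $(g,a)$, stopping if the budget runs out
\State Set $\eta\gets\eta/2$ and $j\gets j+1$
\Else
\State Evaluate a design chosen by one of the mechanisms in Secs.~\ref{sec:tr}--\ref{sec:co}
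\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\textbf{Audit phase $j$.} Set $b=40B$. Let $Z$ be a maximal $(\eta/b)$-separated set containing $a$. Let $\pi(x)$ be a nearest point of $Z$ to $x$, so that $\|\phi(x)-\phi(\pi(x))\|\le\eta/b$. With weights $w_z=g(z)+\eta$, solve the finite convex program
\begin{equation}\label{eq:prog}
c=\min\Big\{\sum_{y\in Z}\tau_yw_y:\ \tau\in[0,\infty)^Z,\ \ \sigma^2_{\tau,a,b}(z)\le w_z^2\ \ \forall z\in Z\Big\}.
\end{equation}
Let $\tau$ be a minimizer and $A$ its operator. Put $s=2^{16}(B^2+R^2)$, and let $\ell_j$ be the least odd integer not below $8\ln(|Z|(j+1)(j+2)/\delta)$. Repeat the following block $\ell_j$ times.
\begin{enumerate}
\item Draw fresh independent counts $n_y\sim\mathrm{Poisson}(s\tau_y)$. If $\sum_yn_yw_y>8sc$, abort the block and report $0$ for every $z$.
\item Otherwise, evaluate each pair $(y,a)$ exactly $n_y$ times, and let $Y_y$ be the sum of the observed differences. For each $z\in Z$, report $s^{-1}\sum_y\langle v_z,A^{-1}v_y\rangle Y_y$.
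\end{enumerate}
Let $\hat d(z)$ be the median of the reports. The new incumbent maximizes $\hat d$ over $Z$, and the new gap estimate is $x\mapsto\max_Z\hat d-\hat d(\pi(x))$.

\subsection{\texttt{Audit-Transient}: A Data-driven Handover}\label{sec:tr}

This variant uses a constant tolerance $\eps$, so the audit ends before the agent is first queried. The agent then sees only its own evaluations. Its $n$th suggestion $\tilde x_n$ is evaluated as long as
\[
\sum_{i\le n}U(\tilde x_i)\le(\eps-\eta)T .
\]
From the first violation onward, the learner evaluates $a$ and makes no more LLM calls.

Until the handover, the agent runs undisturbed. For the analysis, continue its run to length $T$ and put $R_T^{\mathcal A}=\sum_{n\le T}\Delta(\tilde x_n)$. Under i.i.d.\ noise, $R_T^{\mathcal A}$ has the law of the regret of the stand-alone LLM-based method.

\subsection{\texttt{Audit-Justify}: Rejecting Only When It Helps}

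This variant sets $x_t=\xl$ if $U(\xl)\le\eps_t$, and $x_t=a$ otherwise. The agent may see all data. We will show that each rejection replaces the suggestion by a better design.

\subsection{\texttt{Audit-Constrained}: Reshaping Within the Audited Region}\label{sec:co}

Let $\xc$ be the design that \texttt{LLINBO-Constrained} would choose after reshaping its surrogate around $\xl$. We evaluate $\xc$ if $U(\xc)\le\eps_t$. Otherwise we evaluate any point of $\{U\le\eps_t\}$, for example one found by optimizing the same acquisition function there. This set always contains $a$. The number of fantasy samples and the exploration coefficient are unrestricted, and the exact constrained posterior is also allowed.

\section{Theoretical Results}

The first assumption is the statistical model of \cite{llinbo}. The second ensures that maxima exist and that $N(r)$ is finite. All proofs are in Appendix~\ref{app}.

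\begin{assumption}\label{a1}
The kernel is nonzero with $k(x,x)\le1$, and $\|f\|\le B$ for some $B>0$. The noise $\xi_t$ is $R$-sub-Gaussian conditionally on the past and on all randomness used to choose $x_t$.
\end{assumption}

\begin{assumption}\label{a2}
$\X$ is a compact metric space and $k$ is continuous.
\end{assumption}

Our bounds are stated through the \emph{audit complexity}
\begin{equation}\label{eq:C}
\Cx_b(f,\eps)=\inf\Big\{\int(\Delta_f+\eps)\,d\tau:\ \ \sigma_{\tau,x^*,b}(x)\le\Delta_f(x)+\eps\ \ \forall x\in\X\Big\}.
\end{equation}
It is the least cost of learning every gap to an accuracy of its own size plus $\eps$, and it is nondecreasing in $b$. Let $J=J(\eps)$ be the number of integers $i\ge0$ with $2^i\eps<12B$. Define
\begin{align*}
L(\eps)&=\ln\big(N(\eps/(240B))\,(J+1)^2/\delta\big),\\
\price(f,\eps)&=K(B^2+R^2)\,L(\eps)\sum_{i=0}^{J-1}\min\{\Cx_{KB}(f,\eps),\,\Cx_{KB}(f,2^i\eps)\},
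\end{align*}
where $K$ is a sufficiently large universal constant. We call $f'$ an \emph{$\eps$-neighbor} of $f$ if both have norm at most $B$ and
\[
|\Delta_{f'}-\Delta_f|\le\tfrac12(\Delta_f+\eps)\quad\text{on }\X .
\]

\begin{theorem}[Two-sided no-harm guarantee]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a2} hold, let $\delta\in(0,1)$, and let $\mathcal A$ be admissible. Let $\mathcal T\subseteq[T]$ be the set of rounds outside the audit. With probability at least $1-\delta$, the following holds for the variant in use.
\begin{enumerate}
\item[(i)] \textbf{\texttt{Audit-Transient}.} $R_T\le\min\{2R_T^{\mathcal A},\,\eps T\}+\price(f,\eps)$.
\item[(ii)] \textbf{\texttt{Audit-Justify}.} $R_T\le\sum_{t\in\mathcal T}\min\{\Delta_f(\xl),\,\eps_t\}+\price(f,\eps_T)$.
\item[(iii)] \textbf{\texttt{Audit-Constrained}.} $R_T\le\sum_{t\in\mathcal T}\min\{5\Delta_f(\xc),\,\eps_t\}+\price(f,\eps_T)$.
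\end{enumerate}
On the same event, (ii) and (iii) hold at every earlier horizon. Moreover, $\price(f,\eps_T)$ may be replaced by $\price(f_0,\eps_T)$ whenever $f$ is an $\eps_T$-neighbor of $f_0$.
\end{theorem}

Taking the worst case over objectives and agents gives a direct comparison with \cite[Theorem~1]{llinbo}.

\begin{corollary}[Worst-case rate]\label{cor:worst}
Let
\[
L_T=\ln N\big(7\sqrt{\gamma_T/T}\big)+\ln\tfrac1\delta+\ln\ln\big(16+\tfrac{T}{\gamma_T}\big),\qquad
\eps^*=5K\sqrt{(B^2+R^2)\gamma_TL_T/T}.
\]
Then $\price(f,\eps)\le(\eps^*)^2T/\eps$ for all $\eps\ge\eps^*$. With any constant tolerance $\eps\ge\eps^*$, each variant has $R_T\le2\eps T$ with probability at least $1-\delta$. In particular, $\eps=\eps^*$ gives $R_T=\mathcal O(\sqrt{T\gamma_TL_T})$. For every kernel, $L_T=\mathcal O(\gamma_T+\ln(1/\delta))$. For H\"older continuous kernels on compact subsets of $\mathbb R^D$, $L_T=\mathcal O(D\ln T+\ln(1/\delta))$.
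\end{corollary}

The order is thus never worse than in \cite{llinbo}. For non-constant H\"older kernels it is optimal up to logarithms by \cite{ma}, because an agent that repeats a fixed design carries no information.

We next show that the price cannot be avoided. A \emph{wrapper} is any algorithm with access to the agent. It is \emph{$(\eps,\delta)$-no-harm} if $\mathbb P(R_T>2\eps T)\le\delta$ for every objective of norm at most $B$ and every admissible agent, under i.i.d.\ $\mathcal N(0,R^2)$ noise. An agent is \emph{perfect} if it suggests only maximizers.

\begin{theorem}[Every no-harm wrapper pays for an audit]\label{thm:lower}
Let Assumptions~\ref{a1}--\ref{a2} hold with i.i.d.\ $\mathcal N(0,R^2)$ noise, $R>0$, and $\|f\|\le B/2$. Let $\delta<1/4$, $\Lambda=R^2\ln(1/(4\delta))$ and $T\eps^2\ge4\Lambda$. Suppose that either
\begin{enumerate}
\item[(a)] the constant function $\mathbf 1$ lies in $\Hk$, in which case set $\kappa=1+\|\mathbf 1\|$; or
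\item[(b)] $\Cx_{B/320}(f,\eps)\ge32/\eps$, in which case set $\kappa=1$.
\end{enumerate}
Then there are an $\eps$-neighbor $f'$ of $f$ and a perfect agent for $f'$ on which every $(\eps,\delta)$-no-harm wrapper satisfies
\[
R_T\ge2^{-17}\,\Lambda\,\Cx_{B/(320\kappa)}(f,\eps)\qquad\text{with probability at least }1/4 .
\]
\end{theorem}

Case (a) covers Mat\'ern kernels. It also covers any kernel once an unknown constant mean is added, since $\|\mathbf 1\|\le\sqrt2$ for the kernel $(k+1)/2$. Passing to a neighbor is necessary, because every algorithm has zero regret on a constant function.

Define the \emph{optimal price} $\price^*(f,\eps)$ as the infimum of those $\Gamma$ for which some $(\eps,\delta)$-no-harm wrapper has $\mathbb P(R_T\le\Gamma)\ge3/4$ on every $\eps$-neighbor of $f$, with every perfect agent. Under the conditions of Theorem~\ref{thm:lower} and for $\eps\ge\eps^*$, the results above give
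\begin{equation}\label{eq:sandwich}
2^{-17}\Lambda\,\Cx_{B/(320\kappa)}(f,\eps)\ \le\ \price^*(f,\eps)\ \le\ K(B^2+R^2)\,L(\eps)\,J(\eps)\,\Cx_{KB}(f,\eps).
\end{equation}
\texttt{Audit-Justify} attains the right-hand side for all $f$ at once, whereas the left-hand side holds even for wrappers tailored to $f$. For a H\"older kernel, fixed $B,R,D$ and $\delta=1/T$, both $L(\eps)$ and $\Lambda$ have order $\ln T$. The two sides then differ only by the factor $J=\mathcal O(\ln T)$ and the constant in the prior scale.

\paragraph{Choosing the parameters.} The tolerance is the only tuning choice. \emph{(i)} The value $\eps^*$ gives the worst-case rate of Corollary~\ref{cor:worst}. \emph{(ii)} A larger value expresses more trust: it raises the cap $2\eps T$ and shortens the audit. \emph{(iii)} The schedule $\eps_t=\eps^*T/t$ spreads the audit over the run and so preserves an early lead of the LLM. It increases the worst-case bound by a factor of at most $\ln(eT)$, and the audit has cost at most $\eps^*t$ by each round $t$.

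\section{Application to Mat\'ern Kernels}

Let $\X=[0,1]^D$ and let $k$ be a Mat\'ern kernel of smoothness $\nu>0$. We say that $f$ has \emph{growth order} $\alpha\in[2,\infty)$ if $\Delta_f(x)\asymp|x-x^*|^\alpha$ on $\X$. Constant functions have growth order $\infty$. Implied constants may depend on $k,D,B,R$ and the growth condition.

\begin{theorem}[Sharp price]\label{thm:matern}
Fix $B,R>0$, let $\delta=1/T$ with $T$ large, and let $\bar\eps=K'(\ln T/T)^{\nu/(2\nu+D)}$ for a large enough constant $K'=K'(k,D,B,R)$.
\begin{enumerate}
\item[(i)] With any constant tolerance $\eps\ge\bar\eps$, all three variants are $(\eps,\delta)$-no-harm.
\item[(ii)] Let $\|f\|\le B/2$ have growth order $\alpha$, and put $\zeta=D\max\{1/\nu-1/\alpha,0\}$. There is a constant $\eps_0>0$ such that, uniformly over $\eps\in[\bar\eps,\eps_0]$,
\[
\price^*(f,\eps)\asymp\price(f,\eps)\asymp\eps^{-1-\zeta}\ln T .
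\]
\end{enumerate}
\end{theorem}

At $\eps=\bar\eps$, the worst-case regret is $\mathcal O(T^{\frac{\nu+D}{2\nu+D}}(\ln T)^{\frac{\nu}{2\nu+D}})$. Near a constant objective the price has this same order, so even a perfect LLM cannot improve the final rate. For every finite $\alpha$ the price is polynomially smaller. For a quadratic peak and $\nu\ge2$, it is
\[
\Theta\big(T^{\frac{\nu}{2\nu+D}}(\ln T)^{\frac{\nu+D}{2\nu+D}}\big)=o(\sqrt T).
\]
Without advice, even the class of quadratics forces regret $\Omega(\sqrt T)$ \cite{shamir}.

As an example, take $\nu=5/2$ and $D=6$, a setting used in the experiments of \cite{llinbo}. Here $\gamma_T\asymp T^{6/11}$ (see \cite[Table~1]{ma}). Up to logarithms, the guarantees are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
&Any objective, any agent&Quadratic peak, perfect agent\\\hline
Theorem 1 of \cite{llinbo}&$T^{23/22}$&$T^{23/22}$\\
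\texttt{Audit-Transient}, \texttt{Audit-Justify}&$T^{17/22}$&$T^{5/22}$\\
Lower bound, $(\bar\eps,\delta)$-no-harm wrappers&$T^{17/22}$&$T^{5/22}$ (local)\\\hline
\end{tabular}
\end{center}

\section{Conclusion}

An audit lets BO keep a near-optimal worst-case rate while performing almost as well as an arbitrary LLM agent. One convex program governs the unavoidable difference. On objectives with a well-defined peak, that difference can be far below the regret of optimizing without advice.

\textbf{Limitations.} Our constants are large, and we have not tested the methods numerically. For general kernels, \eqref{eq:sandwich} leaves the factor $J$, the entropy term in $L$, and a change of prior scale whose effect need not be a constant factor. It is also not sharp as $R/B\to0$. The kernel, $B$ and $R$ are assumed known, as in the theory of \cite{llinbo}.

\begin{thebibliography}{99}\small
\bibitem{llinbo} C.-Y. Chang, M. Azvar, C. Okwudire, R. Al Kontar. LLINBO: Trustworthy LLM-in-the-loop Bayesian optimization. arXiv:2505.14756.
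\bibitem{pibo} C. Hvarfner et al. $\pi$BO: Augmenting acquisition functions with user beliefs for Bayesian optimization. ICLR, 2022.
\bibitem{cobol} W. Xu, M. Adachi, C. Jones, M. Osborne. Principled Bayesian optimisation in collaboration with human experts. NeurIPS, 2024.
\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
\bibitem{chowdhury} S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.
\bibitem{lgbo} X. Yuan et al. Unleashing LLMs in Bayesian optimization: Preference-guided framework for scientific discovery. arXiv:2605.17976.
\bibitem{labo} Z. Chen et al. LABO: LLM-accelerated Bayesian optimization through broad exploration and selective experimentation. arXiv:2605.22054.
\bibitem{harbo} Z. Yu et al. Harnessing large language models to compile task-relevant context into Bayesian optimisation. arXiv:2609.36788.
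\bibitem{valko} M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
\bibitem{camilleri} R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
\bibitem{li} Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS, 2022.
\bibitem{ma} C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
\bibitem{shekhar} S. Shekhar, T. Javidi. Instance-dependent regret analysis of kernelized bandits. arXiv:2203.06297.
\bibitem{wang} Y. Wang, S. Balakrishnan, A. Singh. Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586.
\bibitem{lattimore} T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
\bibitem{cutkosky} A. Cutkosky, C. Dann, A. Das, Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. arXiv:2203.04274.
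\bibitem{bachoc} F. Bachoc, T. Cesari, S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.
\bibitem{graves} T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
\bibitem{regretmed} A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.
\bibitem{shamir} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
\bibitem{kanagawa} M. Kanagawa, P. Hennig, D. Sejdinovic, B. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582.
\end{thebibliography}

\appendix
\section{Technical Results}\label{app}

We begin with two deterministic lemmas. The first applies the standard greedy information-gain argument \cite{srinivas}.

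\begin{lemma}\label{lem:gain}
Let $n\ge1$ and $u,r>0$.
(a) If $nu^2\ge24b^2\gamma_n$, then $\Cx_b(f,u)\le6\gamma_n/u$.
(b) If $nr^2\ge48\gamma_n$, then $\ln N(r)\le3\gamma_n$.
\end{lemma}

\begin{proof}
Let $p_x\in\Hk$ be continuous in $x$ with $\|p_x\|\le1$. Starting from $G_0=I$, let $x_i$ maximize $\langle p_x,G_{i-1}^{-1}p_x\rangle$, call the maximum $q_i\le1$, and set $G_i=G_{i-1}+p_{x_i}\otimes p_{x_i}$. Write $G=G_n$. Since $\det G=\prod_i(1+q_i)$ and $q\le\frac32\ln(1+q)$ on $[0,1]$,
\begin{equation}\label{eq:greedy}
\max_x\langle p_x,G^{-1}p_x\rangle\le\frac1n\sum_iq_i\le\frac3{2n}\ln\det G .
\end{equation}

(a) Put $W=\Delta+u$ and $p_x=u(\phi(x)-\phi(x^*))/(2W(x))$. Then $p_x\otimes p_x\preceq\phi(x)\otimes\phi(x)+\phi(x^*)\otimes\phi(x^*)$. The map $X\mapsto\ln\det(I+X)$ is monotone and subadditive on positive operators, so $\ln\det G\le4\gamma_n$. Set
\[
\theta=\frac{24b^2\gamma_n}{nu^2}\le1,\qquad
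\tau=\sum_{i=1}^n\frac{\theta u^2}{4b^2W(x_i)^2}\,\delta_{x_i}.
\]
The operator of $\tau$ satisfies $A\succeq\theta G/b^2$. By \eqref{eq:greedy},
\[
\sigma^2_{\tau,x^*,b}(x)\le\frac{b^2}{\theta}\cdot\frac{4W(x)^2}{u^2}\cdot\frac{6\gamma_n}{n}=W(x)^2 .
\]
Thus $\tau$ is feasible, and its cost is at most $n\theta u/(4b^2)=6\gamma_n/u$.

(b) Take $p_x=\phi(x)$. Then \eqref{eq:greedy} is at most $\varsigma^2=3\gamma_n/n$, and $r\ge4\varsigma$. Let $E$ be spanned by the eigenvectors of $G$ with eigenvalues $\lambda_1,\dots,\lambda_q\ge2$, so that $2^q\le\prod_i\lambda_i\le e^{2\gamma_n}$. The component of $\phi(x)$ orthogonal to $E$ has norm at most $\sqrt2\varsigma$. Hence the projections onto $E$ of an $r$-separated set are more than $2\varsigma$ apart. They lie in the ellipsoid with semi-axes $\varsigma\sqrt{\lambda_i}$. The balls of radius $\varsigma$ around them are disjoint and lie in twice that ellipsoid. Comparing volumes gives $N(r)\le2^q\prod_i\sqrt{\lambda_i}\le e^{3\gamma_n}$.
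\end{proof}

The second lemma extracts an embedding $\psi$ from the dual of \eqref{eq:prog}. Any sufficiently informative measure must be spread out in this embedding, whichever point it is centered on.

\begin{lemma}[Dual embedding]\label{lem:witness}
Consider \eqref{eq:prog} for any finite $Z\ni a$, any $b>0$, and any weights $w_z\ge\eta>0$. There are a number $m\ge c$ and a finite-rank operator $\Psi$ on $\Hk$ such that $\psi(x)=\Psi(\phi(x)-\phi(a))$ has the following properties.
\begin{enumerate}
\item[(a)] $\|\psi(z)\|^2\le w_z$ for all $z\in Z$, and $\|\Psi\|_{\mathrm{op}}^2\le2b^2/\eta$.
\item[(b)] Let $H_0\subseteq\Hk$ be a subspace of codimension at most $\eta m/8$, let $x_0\in\X$, and let $\mu$ be a finite measure on $\X$. Suppose that for all $h\in H_0$ and $z\in Z$,
\[
(h(z)-h(a))^2\le w_z^2\,\tilde Q(h),\qquad\text{where }\ \tilde Q(h)=\frac{\|h\|^2}{32b^2}+\int(h-h(x_0))^2d\mu .
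\]
Then $\int\|\psi(x)-\psi(x_0)\|^2d\mu(x)\ge m/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constraints $\langle v_z,A^{-1}v_z\rangle/w_z^2\le1$ are smooth and convex in $\tau$. They hold strictly at $\tau_y=2/w_y^2$, and the objective is coercive. Hence a minimizer exists and satisfies the Karush--Kuhn--Tucker conditions with multipliers $\rho_z\ge0$. At this minimizer, put
\[
p_z=A^{-1/2}v_z/w_z,\qquad\Sigma=\sum_z\rho_z\,p_z\otimes p_z,\qquad m=\sum_z\rho_z .
\]
Complementary slackness gives $\|p_z\|=1$ whenever $\rho_z>0$, so $\tr\Sigma=m$. The derivative of the $z$th constraint in $\tau_y$ is $-w_y^2\langle p_z,p_y\rangle^2$. Stationarity therefore reads
\begin{equation}\label{eq:kkt}
w_y^2\langle p_y,\Sigma p_y\rangle\le w_y\quad\text{for all }y\in Z,\qquad\text{with equality if }\tau_y>0 .
\end{equation}
Multiplying by $\tau_y$ and summing gives $c=\tr(\Sigma(I-b^{-2}A^{-1}))\le m$. Also,
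\[
\tr\Sigma^2=\sum_z\rho_z\langle p_z,\Sigma p_z\rangle\le m/\eta .
\]
Consequently, the eigenvalues of $\Sigma$ above $2/\eta$ sum to at most $m/2$.

Let $E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues in $(0,2/\eta]$. Let $\Sigma_1$ be the restriction of $\Sigma$ to $E$, with all its powers extended by zero on $E^\perp$. Then $\tr\Sigma_1\ge m/2$. Define $\Psi=\Sigma_1^{1/2}A^{-1/2}$. Part (a) follows from \eqref{eq:kkt} and $A^{-1}\preceq b^2I$. The latter also gives $\tr(\Psi\Psi^*)\le b^2m$.

For (b), we may assume $m>0$. Let $\Pi$ be the orthogonal projection onto $\{e\in E:\Psi^*e\in H_0\}$. This subspace has codimension at most $\eta m/8$ in $E$, so
\[
\tr(\Pi\Sigma_1)\ge\frac m2-\frac{\eta m}8\cdot\frac2\eta=\frac m4 .
\]
Put $e_z=\Pi\Sigma_1^{-1/2}p_z$ and $h_z=\Psi^*e_z\in H_0$. Then $\sum_z\rho_z\,e_z\otimes e_z=\Pi$, and
\[
\sum_z\rho_z\frac{h_z(z)-h_z(a)}{w_z}=\sum_z\rho_z\langle e_z,\Sigma_1^{1/2}p_z\rangle=\tr(\Pi\Sigma_1)\ge\frac m4 .
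\]
By the hypothesis and Cauchy--Schwarz, the left side is at most $(m\sum_z\rho_z\tilde Q(h_z))^{1/2}$. Therefore
\[
\frac m{16}\le\sum_z\rho_z\tilde Q(h_z)=\frac{\tr(\Pi\Psi\Psi^*)}{32b^2}+\int\|\Pi(\psi(x)-\psi(x_0))\|^2d\mu(x).
\]
The first term on the right is at most $m/32$, which proves (b).
\end{proof}

\subsection{Proof of the regret bounds in Theorem~\ref{thm:upper}}

We first show that the audit is accurate, and then that it is cheap. For the analysis, a phase interrupted at time $T$ is completed with noiseless evaluations.

\begin{lemma}\label{lem:valid}
With probability at least $1-\delta$, every state of Algorithm~\ref{alg} is valid.
\end{lemma}

\begin{proof}
The initial state is valid because $0\le\Delta\le2B$.

\emph{One block.} Condition on the history before a block, and fix $z\in Z$. Write $d(y)=f(y)-f(a)$ and $\lambda_y=\langle v_z,A^{-1}v_y\rangle$. Feasibility gives $\sum_y\tau_y\lambda_y^2\le\langle v_z,A^{-1}v_z\rangle\le w_z^2$. If the block is not aborted, its report equals
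\[
\sum_y\tau_y\lambda_yd(y)+M_1+M_2,\qquad M_1=\frac1s\sum_y(n_y-s\tau_y)\lambda_yd(y),
\]
where $M_2$ collects the observation noise. Set $M_2=0$ if the block is aborted. The first term equals $d(z)-b^{-2}\langle v_z,A^{-1}f\rangle$, which is within $w_zB/b=w_z/40$ of $d(z)$.

Since $|d|\le2B$, we have $\mathbb EM_1^2\le4B^2w_z^2/s$. Given the counts, $M_2$ is a sum of martingale differences with fixed coefficients. Its conditional mean is zero, and its conditional second moment is at most $2R^2\sum_yn_y\lambda_y^2/s^2$. Hence
\[
\mathbb E(M_1+M_2)^2\le(4B^2+2R^2)w_z^2/s\le\tfrac18(w_z/40)^2 .
\]
By Markov's inequality, the block aborts with probability at most $1/8$. Together with Chebyshev's inequality, this shows that the report is within $w_z/20$ of $d(z)$ with conditional probability at least $3/4$.

\emph{All phases.} By the Azuma--Hoeffding inequality, the median misses this accuracy with conditional probability at most $e^{-\ell_j/8}$. A union bound over $z$ and $j$ has total failure probability at most $\sum_{j\ge0}\delta/((j+1)(j+2))=\delta$. Outside this event, $|\hat d(z)-d(z)|\le w_z/20$ for all $z$ in every phase.

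\emph{Induction.} Suppose a phase starts from a valid state, so that $w_z\le\frac32(\Delta(z)+\eta)$. Put $e(x)=\hat d(\pi(x))-d(x)$. Since $|f(x)-f(\pi(x))|\le\eta/40$,
\[
|e(x)|\le\tfrac3{40}\big(\Delta(x)+\tfrac{41}{40}\eta\big)+\tfrac1{40}\eta\le\tfrac18(\Delta(x)+\eta).
\]
The new estimate $g'$ satisfies $g'(x)-\Delta(x)=\max_y\{e(y)-\Delta(y)\}-e(x)$, and the maximum lies in $[-\eta/8,\eta/8]$. Hence $|g'-\Delta|\le\Delta/8+\eta/4\le\frac12(\Delta+\eta/2)$, which is validity at resolution $\eta/2$.
\end{proof}

The next lemma compares the program solved in a phase with the audit complexity at any finer tolerance.

\begin{lemma}\label{lem:compare}
Let $Z,a,\eta$ and $b=40B$ be as in an audit phase. Let $\|f_0\|\le B$, and write $\Delta_0$ for its gap function. Suppose that $w_a=\eta$ and, for all $z\in Z$,
\[
w_z\ge\eta,\qquad\Delta_0(z)\le8w_z,\qquad w_z\le6(\Delta_0(z)+\eta).
\]
Then $c\le K_0\,\Cx_{224b}(f_0,u)$ for every $u\in(0,6\eta]$, where $K_0$ is universal.
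\end{lemma}

\begin{proof}
Let $x_0$ be the fixed maximizer of $f_0$, and take $m,\psi$ from Lemma~\ref{lem:witness}. By part (a) of that lemma, every $x\in\X$ satisfies $\|\psi(x)\|^2\le2w_{\pi(x)}+4\eta\le17(\Delta_0(x)+\eta)$. Hence
\begin{equation}\label{eq:far}
\|\psi(x)-\psi(x_0)\|^2\le102\,\Delta_0(x)\qquad\text{whenever }\Delta_0(x)>\eta .
\end{equation}
Let $\tau$ be feasible for $\Cx_{224b}(f_0,u)$, with cost $C$, operator $A'$ and quadratic form $Q$. Applying \eqref{eq:var} at $z$ and at $a$ gives
\begin{equation}\label{eq:28}
|h(z)-h(a)|\le(\Delta_0(z)+\Delta_0(a)+2u)\sqrt{Q(h)}\le28w_z\sqrt{Q(h)} .
\end{equation}

We now discard the mass of $\tau$ on $\{\Delta_0\le\eta\}$, at the cost of a few dimensions. Let $V$ be its contribution to $A'$. By feasibility,
\[
\tr(A'^{-1/2}VA'^{-1/2})\le\int_{\Delta_0\le\eta}(\Delta_0+u)^2d\tau\le7\eta C .
\]
At most $14\eta C$ eigenvalues of this operator exceed $1/2$. Let $H_0$ consist of those $h$ for which $A'^{1/2}h$ is orthogonal to the corresponding eigenvectors. On $H_0$ we have $\langle h,Vh\rangle\le Q(h)/2$, and therefore
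\[
Q(h)\le\frac{2\|h\|^2}{(224b)^2}+2\int_{\Delta_0>\eta}(h-h(x_0))^2d\tau .
\]
If $14\eta C>\eta m/8$, then $m<112C$. Otherwise, since $224^2=32\cdot2\cdot28^2$, inequality \eqref{eq:28} shows that Lemma~\ref{lem:witness}(b) applies with $\mu=1568\,\tau|_{\{\Delta_0>\eta\}}$. By \eqref{eq:far}, $m/32\le1568\cdot102\,C$. In both cases $c\le m\le K_0C$. Taking the infimum over $\tau$ proves the lemma.
\end{proof}

We now prove the theorem on the event of Lemma~\ref{lem:valid}.

\paragraph{Audit rounds.} Write $\eps=\eps_T$, and let $f$ be an $\eps$-neighbor of $f_0$. The choice $f_0=f$ is allowed. Phase $j$ has $\eta=2^{1-j}B$ and begins only if $6\eta>\eps$, so $j<J$. Also $\ell_j\le8L(\eps)+2\le10L(\eps)$. By \eqref{eq:score}, a pair $(y,a)$ has regret at most $2w_y$. The abort rule therefore bounds the regret of the phase, finished or not, by $16\ell_jsc$.

Validity and the neighbor condition give
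\[
w_z\le\tfrac32(\Delta_f(z)+\eta)\le6(\Delta_0(z)+\eta),\qquad
\Delta_0(z)\le2\Delta_f(z)+\eps\le4g(z)+8\eta\le8w_z .
\]
So Lemma~\ref{lem:compare} applies with $u=\eps$, and also with $u=2^{J-1-j}\eps<6\eta$. Summing over $j<J$ bounds the total audit regret by $\price(f_0,\eps)$, provided $K\ge\max\{8960,\,160\cdot2^{16}K_0\}$. The same argument applies at every earlier horizon. In all remaining rounds, $\eta\le\eps_t/6$.

\paragraph{\texttt{Audit-Transient}.} By \eqref{eq:score}, the evaluated suggestions have total regret at most $\min\{R_T^{\mathcal A},(\eps-\eta)T\}$. If a handover occurs, the incumbent adds at most $\eta T$. In that case \eqref{eq:score} also gives
\[
3R_T^{\mathcal A}+2\eta T>(\eps-\eta)T\ge5\eta T,
\]
so $\eta T<R_T^{\mathcal A}$. This proves (i).

\paragraph{\texttt{Audit-Justify} and \texttt{Audit-Constrained}.} By \eqref{eq:score}, a design with $U(x)\le\eps_t$ has $\Delta(x)\le\eps_t$. A design with $U(x)>\eps_t$ has
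\[
\Delta(x)>(\eps_t-2\eta)/3\ge2\eps_t/9>\eta\ge\Delta(a).
\]
Replacing such a design by $a$ thus gives regret at most $\min\{\Delta(x),\eps_t\}$, which proves (ii). Replacing it by any point of $\{U\le\eps_t\}$ gives regret at most $\eps_t\le5\Delta(x)$, which proves (iii). \qed

\subsection{Proof of Corollary~\ref{cor:worst}}

Since $L_T\ge1$, every $\eps\ge\eps^*$ satisfies $\eps\ge5KB\sqrt{\gamma_T/T}$. It follows that $\eps/(240B)\ge7\sqrt{\gamma_T/T}$ and $J+1\le\ln(16+T/\gamma_T)$. Hence $L(\eps)\le2L_T$. Lemma~\ref{lem:gain}(a) with $n=T$ gives $\Cx_{KB}(f,2^i\eps)\le6\gamma_T/(2^i\eps)$ for all $i\ge0$. Therefore
\[
\price(f,\eps)\le24K(B^2+R^2)L_T\gamma_T/\eps\le(\eps^*)^2T/\eps\le\eps T,
\]
and Theorem~\ref{thm:upper} yields $R_T\le2\eps T$.

Lemma~\ref{lem:gain}(b) bounds the first term of $L_T$ by $3\gamma_T$. The last term is $\mathcal O(\gamma_T)$, because $\gamma_T\ge\frac12\ln(1+T\max_xk(x,x))$. For a H\"older kernel, a Euclidean grid gives $\ln N(r)=\mathcal O(D\ln(2+1/r))$. \qed

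\subsection{Proof of the lower bound in Theorem~\ref{thm:lower}}

Program \eqref{eq:C} charges $\Delta+\eps$ for an evaluation, whereas the wrapper pays only $\Delta$. A direct change of measure would therefore bound $R_T+\eps T$ from below. That says nothing here, since $\eps T$ has the order of the entire no-harm budget. We instead perturb $f$ so that every informative evaluation incurs true regret. The perturbation adapts the classical farthest-point construction of exposed points of a convex set.

\paragraph{Step 1: the embedding.} Put $W=\Delta_f+\eps$ and $b=B/(160\kappa)$. Let $Z$ be a maximal $\eps/(2B)$-separated set containing $x^*$, with nearest-point map $\pi$. Apply Lemma~\ref{lem:witness} with $a=x^*$, $\eta=\eps$ and $w_z=W(z)$. Since $W(\pi(x))\le\frac54W(x)$, part (a) gives
\begin{equation}\label{eq:psi}
\|\psi(x)\|\le\sqrt{\tfrac54W(x)}+\sqrt{\tfrac2\eps}\,\frac{b\eps}{2B}\le\sqrt{2W(x)}\qquad\text{for all }x\in\X .
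\end{equation}
Similarly, the minimizer $\tau$ of \eqref{eq:prog} has $\sigma_{\tau,x^*,b}(x)\le W(\pi(x))+b\eps/(2B)\le2W(x)$. Replacing $(\tau,b)$ by $(4\tau,b/2)$ halves $\sigma$. Hence
\begin{equation}\label{eq:Cm}
\Cx_{b/2}(f,\eps)\le4c\le4m .
\end{equation}

\paragraph{Step 2: the neighbor.} Let $x_0$ maximize $F(x)=f(x)+\frac1{20}\|\psi(x)\|^2$, and define
\[
f'=f+\tfrac1{10}\Psi^*\psi(x_0).
\]
Up to an additive constant, $f'(x)$ equals $F(x)-\frac1{20}\|\psi(x)-\psi(x_0)\|^2$. So $x_0$ maximizes $f'$, and
\begin{equation}\label{eq:growth}
\Delta_{f'}(x)\ge\tfrac1{20}\|\psi(x)-\psi(x_0)\|^2 .
\end{equation}
From $F(x_0)\ge F(x^*)=f(x^*)$ and \eqref{eq:psi}, we get $\Delta_f(x_0)\le\frac1{20}\|\psi(x_0)\|^2\le\frac1{10}W(x_0)$. Hence $W(x_0)\le10\eps/9$ and $\|\psi(x_0)\|^2\le20\eps/9$. The operator norm bound in Lemma~\ref{lem:witness}(a) now gives $\|f'-f\|\le b$, so $\|f'\|\le3B/4$. Finally,
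\[
\Delta_{f'}(x)-\Delta_f(x)=\Big[\tfrac1{10}\|\psi(x_0)\|^2-\Delta_f(x_0)\Big]-\tfrac1{10}\langle\psi(x_0),\psi(x)\rangle .
\]
The bracket lies in $[0,2\eps/9]$, and the last term has absolute value at most $\frac1{10}\sqrt{40\eps W(x)/9}$. Their sum is at most $W(x)/2$, so $f'$ is an $\eps$-neighbor of $f$.

The agent will always suggest $x_0$. It is perfect for $f'$ and admissible for every objective.

\paragraph{Step 3: change of measure.} Fix an $(\eps,\delta)$-no-harm wrapper, and let $\Gamma$ satisfy $\mathbb P_{f'}(R_T\le\Gamma)\ge3/4$. Let $I_t$ be the indicator of $\sum_{i\le t}\Delta_{f'}(x_i)\le\Gamma$, which is determined before $y_t$ is seen. Define $\mu=\mathbb E_{f'}\sum_tI_t\delta_{x_t}$. Then $\int\Delta_{f'}d\mu\le\Gamma$. We claim that
\begin{equation}\label{eq:info}
\|h\|\le B/4\ \text{ and }\ h(x)\ge\Delta_{f'}(x)+3\eps\text{ for some }x
\quad\Longrightarrow\quad\int h^2d\mu\ge\Lambda .
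\end{equation}
Suppose instead that $\int h^2d\mu<\Lambda$, and consider the event
\[
\mathcal E=\Big\{I_T=1,\ \ \sum_tI_th(x_t)^2<\eps^2T\Big\}.
\]
Markov's inequality and $T\eps^2\ge4\Lambda$ give $\mathbb P_{f'}(\mathcal E)\ge1/2$. On $\mathcal E$, all $I_t$ equal one and $\sum_th(x_t)<\eps T$. Since $\max(f'+h)\ge\max f'+3\eps$, the regret measured with respect to $f'+h$ exceeds $2\eps T$ on $\mathcal E$. As $\|f'+h\|\le B$, the no-harm property gives $\mathbb P_{f'+h}(\mathcal E)\le\delta$.

Let $\tilde{\mathbb P}$ be the law under which $y_t$ has mean $f'(x_t)+I_th(x_t)$. It agrees with $\mathbb P_{f'+h}$ on $\{I_T=1\}$, so $\tilde{\mathbb P}(\mathcal E)\le\delta$. The chain rule and the data-processing inequality give
\[
\frac1{2R^2}\int h^2d\mu=\mathrm{KL}(\mathbb P_{f'}\|\tilde{\mathbb P})\ge\tfrac12\ln\tfrac1\delta-\ln2=\frac{\Lambda}{2R^2}.
\]
This contradiction proves \eqref{eq:info}.

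\paragraph{Step 4: conclusion.} Let $H_0=\Hk$ in case (a), and $H_0=\{h:h(x_0)=0\}$ in case (b). Its codimension is at most $\eps m/8$; in case (b) this follows from \eqref{eq:Cm}. For $h\in H_0$, the function $h-h(x_0)$ lies in $\Hk$ and has norm at most $\kappa\|h\|$. Put
\[
Q'(h)=\frac{16\kappa^2\|h\|^2}{B^2}+\frac1\Lambda\int(h-h(x_0))^2d\mu .
\]
If $h(x)-h(x_0)=\Delta_{f'}(x)+3\eps$, then either $\kappa\|h\|>B/4$ or \eqref{eq:info} applies to $h-h(x_0)$. Either way, $Q'(h)\ge1$. By homogeneity, all $h\in H_0$ and $x\in\X$ satisfy
\[
|h(x)-h(x_0)|\le(\Delta_{f'}(x)+3\eps)\sqrt{Q'(h)}\le\tfrac72W(x)\sqrt{Q'(h)} .
\]
Using this at $z$ and at $x^*$ gives $(h(z)-h(x^*))^2\le49w_z^2Q'(h)$. Since $49\cdot16\kappa^2/B^2\le1/(32b^2)$, Lemma~\ref{lem:witness}(b) applies to the measure $49\mu/\Lambda$. By \eqref{eq:growth} and \eqref{eq:Cm},
\[
\Gamma\ge\frac1{20}\int\|\psi(x)-\psi(x_0)\|^2d\mu\ge\frac{\Lambda m}{20\cdot49\cdot32}\ge2^{-17}\Lambda\,\Cx_{b/2}(f,\eps).
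\]
Thus $\mathbb P_{f'}(R_T>\Gamma)>1/4$ for every $\Gamma$ below the right-hand side. Letting $\Gamma$ increase to that value completes the proof. \qed

\subsection{Proof of the Mat\'ern rates in Theorem~\ref{thm:matern}}\label{app:matern}

We use the standard fact \cite{kanagawa} that $\Hk$ consists of the restrictions to $\X$ of functions with $\int|\hat h(\omega)|^2(1+|\omega|^2)^{\nu+D/2}d\omega<\infty$, and that $\|h\|^2$ is equivalent to the least such integral over extensions. In particular, $\Hk$ contains all polynomials.

Fix $b>0$. Let $M(u)$ be the largest number of points of $\{\Delta\le u\}$ at mutual Euclidean distances at least $u^{1/\nu}$. For $u\le12B$, every $f$ has $M(u)\lesssim u^{-D/\nu}$. Under growth order $\alpha$, a volume comparison gives $M(u)\asymp u^{-\zeta}$.

\paragraph{Upper bound on the complexity.} On any ball of radius $\rho\le1$, each $h\in\Hk$ is uniformly within $\mathcal O(\rho^\nu\|h\|)$ of a polynomial of degree $\lfloor\nu\rfloor$. To see this, split an extension of $h$ at frequency $1/\rho$. By Cauchy--Schwarz, the high-frequency part is $\mathcal O(\rho^\nu\|h\|)$, and the derivatives of order $q=\lfloor\nu\rfloor+1$ of the low-frequency part are $\mathcal O(\rho^{\nu-q}\|h\|)$. Taylor's theorem gives the claim.

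Let $\eps<12B$, and let $u$ range over $\eps,2\eps,4\eps,\dots$, up to the first value that is at least $2B$. Cover $\{\Delta\le u\}$ by $\mathcal O(M(u))$ closed balls of radius $\rho=c_1u^{1/\nu}$, where $c_1$ is a small constant. Let $Y$ be the intersection of one ball with this level set. The polynomials of degree $\lfloor\nu\rfloor$, restricted to $Y$, form a space of dimension $p\le p_0(\nu,D)$. Choose nodes $y_1,\dots,y_p\in Y$ that maximize the absolute interpolation determinant. By Cramer's rule, their Lagrange basis functions are bounded by one on $Y$. Hence
\[
\sup_Y|h-h(x^*)|\le\sum_{l=1}^p|h(y_l)-h(x^*)|+\mathcal O(\rho^\nu\|h\|).
\]
Let $\tau$ put mass $16p_0^2/u^2$ on each node, for every ball and every $u$. If $Q(h)\le1$, the sum above is at most $u/4$. For small $c_1$, so is the remainder. By \eqref{eq:var}, $\sigma_{\tau,x^*,b}\le u/2$ on $\{\Delta\le u\}$.

For each $x$, the smallest listed $u\ge\Delta(x)$ has $u/2\le\Delta(x)+\eps$, so $\tau$ is feasible. Each node costs $\mathcal O(1/u)$, and therefore
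\[
\Cx_b(f,\eps)\lesssim\sum_uM(u)/u .
\]
This is $\mathcal O(\eps^{-1-D/\nu})$ for every $f$, and $\mathcal O(\eps^{-1-\zeta})$ under growth order $\alpha$.

\paragraph{Lower bound on the complexity.} Let $\eps$ be small and $\tau$ feasible. By \eqref{eq:var},
\begin{equation}\label{eq:test}
\|h\|\le b,\quad h(x^*)=0,\quad h(y)\ge2(\Delta(y)+\eps)\text{ for some }y
\quad\Longrightarrow\quad\int h^2d\tau\ge3 .
\end{equation}

Suppose first that $\zeta>0$. Let $\chi$ be smooth and supported in the open ball of radius $1/2$, with $0\le\chi\le\chi(0)=1$. For $\rho\le1$, the bump $4\eps\chi((\cdot-y)/\rho)$ has norm $\mathcal O(\eps\rho^{-\nu})$. This is at most $b$ when $\rho=c_2\eps^{1/\nu}$ with $c_2$ large. The set $\{\Delta\le\eps\}$ contains $\Omega(\eps^{-\zeta})$ centers whose bumps have disjoint supports, and at most one support contains $x^*$. By \eqref{eq:test}, each other support has $\tau$-mass at least $3/(16\eps^2)$. The cost of $\tau$ is therefore $\Omega(\eps^{-1-\zeta})$.

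Suppose next that $\zeta=0$, so $\alpha$ is finite. Choose a unit vector $e$ with $x^*+e/2\in\X$, and set
\[
h(x)=c_3\,\eps^{1-1/\alpha}\langle x-x^*,e\rangle,\qquad y=x^*+\eps^{1/\alpha}e .
\]
For a large constant $c_3$ and small $\eps$, the hypotheses of \eqref{eq:test} hold. Since $\alpha\ge2$,
\[
h(x)^2\le c_3^2\,\eps\cdot\eps^{1-2/\alpha}|x-x^*|^2\le c_3^2\,\eps\,(\eps+|x-x^*|^\alpha)\lesssim\eps\,(\Delta(x)+\eps).
\]
The cost of $\tau$ is therefore $\Omega(1/\eps)$.

\paragraph{Conclusion.} The Mat\'ern kernel is H\"older continuous, so $L(\eps)=\mathcal O(\ln T)$ for $\eps\ge\bar\eps$. Summing a geometric series gives $\price(f,\eps)\lesssim\eps^{-1-D/\nu}\ln T$ for every $f$. For large $K'$ this is at most $\eps T$, and Theorem~\ref{thm:upper} yields (i).

Under growth order $\alpha$, the same summation gives $\price(f,\eps)\lesssim\eps^{-1-\zeta}\ln T$. Part (i) and the neighbor clause of Theorem~\ref{thm:upper} give $\price^*(f,\eps)\le\price(f,\eps)$. Finally, $T\bar\eps^2\ge4\Lambda$ for large $T$, so Theorem~\ref{thm:lower}(a) gives $\price^*(f,\eps)\gtrsim\eps^{-1-\zeta}\ln T$. This proves (ii). \qed

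\end{document}
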